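\documentclass[12pt,reqno]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{B\arabic{assumption}}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\MX}{\mathcal M_X}
\newcommand{\MY}{\mathcal M_Y}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\nleaf}{n_{\mathrm{leaf}}}
\newcommand{\nsplit}{n_{\mathrm{split}}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Fr\'echet Oblique Forests without Split Compatibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Fr\'echet oblique forest of Chen, Qiu and Yu selects splits from pairwise
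response distances. Its existing theory assumes that the selected splits are
compatible with the regression problem. We remove this assumption and show
that the algorithm is consistent for every identifiable response model if and
only if the squared response distance is of negative type. Changing the
pairwise dissimilarity restores consistency on every compact response space.
When split directions are training predictors, no entropy condition is needed
and the predictor law may be unbounded and infinite-dimensional. The known
polynomial rates also hold without compatibility, extend to curved response
manifolds and, for such directions, lose their dependence on the entropy
exponent $q$. Finally, a forest with signed weights needs no condition on the
fitted partitions. It raises the rate exponent from $2/\{(q+1)(s+2)\}$, where
$s>2$, to $1/\max(2,q+1)$, which is minimax optimal for $q>1$.
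\end{abstract}

\maketitle

\section{Introduction}

In many regression problems the predictor $X$ and the response $Y$ are
distributions, matrices or directions, lying in metric spaces $(\MX,d_X)$ and
$(\MY,d_Y)$. One then estimates the conditional Fr\'echet mean
\begin{equation*}
 f^\star(x)\in\argmin_{\omega\in\MY}M(x,\omega),\qquad
 M(x,\omega)=\E\{d_Y^2(Y,\omega)\mid X=x\}.
\end{equation*}
Petersen and M\"uller (2019) estimate $M$ by weighted sums of squared
distances, and Qiu, Yu and Zhu (2024) take the weights from a random forest.
Capitaine et al.\ (2024) build forests that also accept metric predictors.
Chen, Qiu and Yu (2026), hereafter CQY, introduced the Fr\'echet oblique forest
(FOF). It splits on the Alexandrov score of Lin and Lin (2025) and ranks splits
by the pairwise dispersion of Dubey and M\"uller (2020).

CQY prove two theorems, building on the Euclidean theory of Cattaneo, Chandak
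and Klusowski (2024). Their Theorem~1 gives consistency for compactly supported
predictors under a bracketing condition on the splits. Their Theorem~2 treats
response spaces that embed isometrically in a Hilbert space. For subsample size
$N$, it bounds the risk by a multiple of
\begin{equation}\label{eq:old}
 (\log N/N)^{2/(s+2)}\qquad\text{or}\qquad N^{-2/\{(q+1)(s+2)\}},
\end{equation}
according as the bracketing entropy is logarithmic or of order $\eps^{-q}$.
The index $s>2$ comes from an assumption on the fitted leaves. Both theorems
assume \emph{split compatibility}: for each of a family of scalar response
summaries, the chosen split attains in conditional expectation a fixed fraction
of the best possible gain. CQY do not verify this for the pairwise gain, so
consistency of the proposed algorithm was left open.

Related results do not settle the question. Zhan, Liu and Xia (2026) study
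oblique trees, forests and boosting for Euclidean predictors and scalar
responses. Geurts, Wehenkel and d'Alch\'e-Buc (2006), \'Cevid et al.\ (2022)
and Qiu, Yao and Yu (2026) split with positive definite response kernels, which
a general squared metric does not supply. Zhou, Iao and M\"uller (2025) develop
boosting for geodesic responses and Euclidean predictors, and give a
consistency result without a rate.

We prove three results. The first identifies the response spaces on which the
FOF algorithm is consistent: they are exactly those for which $d_Y^2$ is of
negative type. A modified pairwise gain works on all compact response spaces.
With training predictors as directions, neither compatibility, entropy bounds
nor compact predictor support is required. The second result contains
Theorem~2 of CQY and dispenses with its compatibility and negative-type
assumptions. For training directions it replaces the second rate in
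\eqref{eq:old} by the first. The third result concerns a forest with signed
weights, which is polynomially faster than both rates in \eqref{eq:old} under
assumptions that involve only the law of $(X,Y)$.

\section{Methodology}

\subsection{Alexandrov splits and the pairwise gain}\label{sec:fof}

Throughout, $\MX$ is a complete separable geodesic space with a fixed anchor
$\mu$, and $\MY$ is compact. As in CQY, the score
\[
 h_\mu(x,\beta)=d_X(\mu,x)\,d_X(\mu,\beta)\cos\angle_\mu(x,\beta)
\]
is assumed to be defined and measurable, and all selections are measurable.
Let $\mathcal H_\mu$ be the class of sets $\{x:h_\mu(x,\beta)\le c\}$ with
$\beta\in\MX$ and $c\in\mathbb R$. Taking $\beta=\mu$ shows that it contains
$\MX$.

We recall Algorithms~1 and~2 of CQY. From $n$ independent copies of $(X,Y)$,
each tree receives a uniform subsample of size $N=N_n$, drawn without
replacement. We call this the training sample of the tree. If a node $t$ holds
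$n_t$ of these observations, put $w_t=n_t/N$ and
\begin{equation}\label{eq:gain}
 \widehat V_t=\frac{\sum_{i<j:\,X_i,X_j\in t}d_Y^2(Y_i,Y_j)}{n_t(n_t-1)},
 \qquad
 \Delta_t=\widehat V_t-\frac{n_{t_L}}{n_t}\widehat V_{t_L}
                       -\frac{n_{t_R}}{n_t}\widehat V_{t_R},
\end{equation}
with $\widehat V_t=0$ if $n_t\le1$. The gain $\Delta_t$ is maximized over a
finite set $\mathcal A_t$ of directions and over those midpoints of consecutive
scores that leave at least $\nleaf$ observations in each child $t_L,t_R$. A
node is terminal if its depth is $K_n\le\infty$, if $n_t<\nsplit$, or if no
such split has gain above $\delta_n\ge0$. A tree therefore has at most
$L_n=\lfloor\min(2^{K_n},N/\nleaf)\rfloor$ leaves.

Each of $B_n\ge1$ trees puts equal weights on its observations in the leaf
containing $x$. With $\alpha_i(x)$ the average of these weights over the trees,
the prediction is
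\begin{equation}\label{eq:pred}
 \widehat f_n(x)\in\argmin_{\omega\in\MY}\sum_{i=1}^n\alpha_i(x)d_Y^2(Y_i,\omega).
\end{equation}

CQY leave the choice of $\mathcal A_t$ open. We say that the rule
\emph{samples $J_n$ directions} if each $\mathcal A_t$ contains $J_n$
predictors drawn uniformly with replacement from the training sample. Training
predictors also serve as directions in their mixed-predictor experiment.

\subsection{Response features and a modified gain}\label{sec:features}

A \emph{feature map} is a continuous map $\Phi$ from $\MY$ to a separable
Hilbert space $\HH$. Given one, write
\[
 Z_i=\Phi(Y_i),\quad m(x)=\E\{\Phi(Y)\mid X=x\},\quad
 \xi_i=Z_i-m(X_i),\quad D=2\sup_y\|\Phi(y)\|.
\]
The function $d_Y^2$ is of \emph{negative type} if
\[
 \mathcal Q(\nu):=\iint d_Y^2\,d\nu\,d\nu\le0
\]
for every finitely supported signed measure $\nu$ of total mass zero. By
Schoenberg (1938), this holds exactly when there is an isometric feature map.

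On any compact $\MY$, fix a probability measure $\pi$ of full support. The
feature map $y\mapsto d_Y^2(y,\cdot)\in L^2(\pi)$ gives the dissimilarity
\begin{equation}\label{eq:rho}
 \varrho^2(y,y')=\int\{d_Y^2(y,\omega)-d_Y^2(y',\omega)\}^2\,d\pi(\omega).
\end{equation}
The \emph{modified gain} is \eqref{eq:gain} with $\varrho^2$ in place of
$d_Y^2$. Split search still uses one precomputed matrix, and the prediction
\eqref{eq:pred} still uses $d_Y$.

\subsection{Signed oblique forests}\label{sec:signed}

Our last estimator combines trees of depth one, fitted in sequence to all $n$
observations. Fix a feature map, $0<\lambda\le1/2$ and a search tolerance
$0<\kappa\le1$. Let $P_n$ be the empirical measure and start from
$\widehat m_0=\bar Z=n^{-1}\sum_iZ_i$. For $b=1,\ldots,B_n$, put
\[
 S_b(H)=\frac1n\sum_{i:X_i\in H}\{Z_i-\widehat m_{b-1}(X_i)\}.
\]
Choose $H_b\in\mathcal H_\mu$ with
$\|S_b(H_b)\|^2\ge\kappa\max_{H\in\mathcal H_\mu}\|S_b(H)\|^2$, and set
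\begin{equation}\label{eq:update}
 \widehat m_b=\lambda\bar Z+(1-\lambda)\widehat m_{b-1}
              +S_b(H_b)\{\one_{H_b}-P_n(H_b)\}.
\end{equation}
By induction, $S_b(H)=\sum_ic_iZ_i$ with explicit coefficients summing to zero,
and $\widehat m_b(x)=\sum_i\alpha_i(x)Z_i$ with explicit real weights summing
to one. The \emph{signed forest} uses the final weights in \eqref{eq:pred}.
Since $\|\sum_ic_iZ_i\|^2=-\frac12\sum_{i,j}c_ic_j\|Z_i-Z_j\|^2$, only pairwise
dissimilarities are needed.

The recursion is a generalized conditional gradient method (Yu, Zhang and
Schuurmans, 2017) and a form of boosting in a kernelized output space (Geurts,
Wehenkel and d'Alch\'e-Buc, 2007). Like split compatibility, it calls for a
nearly optimal search over $\mathcal H_\mu$, which can be expensive.

\section{Theoretical properties}

We measure accuracy by
\[
 \mathcal R_n=\E\int d_Y^2\{\widehat f_n(x),f^\star(x)\}\,dP_X(x),
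\]
where the expectation covers the data and all randomization. Tuning parameters
are deterministic. Labels A1--A9 refer to the assumptions of CQY. Proofs are in
the appendices.

\subsection{Consistency of the Fr\'echet oblique forest}

Let $N_{[]}(\eps)$ be the least number of measurable brackets
$H^-\subseteq H\subseteq H^+$ with $P_X(H^+\setminus H^-)\le\eps$ needed to
cover $\mathcal H_\mu$. The inclusions may fail on one common null set.

\begin{assumption}[Split class]\label{B1}
At least one of the following holds.
\begin{itemize}
\item[(0)] Every split has a training predictor as its direction and the
midpoint of two training scores as its threshold.
\item[(i)] $\log N_{[]}(\eps)\le C_H\log(e/\eps)$ for $0<\eps<1$.
\item[(ii)] $\log N_{[]}(\eps)\le C_H\eps^{-q}$ for $0<\eps<1$, where $q>0$.
\end{itemize}
Put $\eps_n=\log(eN_n)/N_n$ in cases \textup{(0)} and \textup{(i)}, and
$\eps_n=N_n^{-1/(q+1)}$ in case \textup{(ii)}.
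\end{assumption}

Cases (i) and (ii) form Assumption~A2. Case (0) is a choice made by the user
and does not restrict $P_X$.

\begin{assumption}[Hilbertian score]\label{B2}
There are a Borel set $S$ with $P_X(S)=1$ and an injective Borel map $\varphi$
from $S$ to a separable Hilbert space such that
$h_\mu(x,\beta)=\langle\varphi(x),\varphi(\beta)\rangle$ for $x,\beta\in S$.
Moreover, $\E\exp\{\tau d_X(\mu,X)\}<\infty$ for some $\tau>0$.
\end{assumption}

The representation holds in Hilbert spaces, in the Wasserstein space
$\mathcal W_2(\mathbb R)$, on complete Riemannian manifolds with a Borel
minimizing logarithm, and on finite products of these. Assumption~\ref{B2}
follows from the ridge-density hypotheses in Theorem~1 of CQY, which require
compact support.

\begin{theorem}[Exact criterion for consistency]\label{thm:cons}
In parts \textup{(a)} and \textup{(b)}, suppose that Assumptions~\ref{B1}
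and~\ref{B2} hold, that $f^\star(x)$ is unique for $P_X$-almost every $x$, that
the rule samples $J_n$ directions, and that
\begin{equation}\label{eq:tuning}
 N_n,K_n,J_n\to\infty,\qquad \delta_n\to0,\qquad
 \max(\nleaf,\nsplit)=o(N_n),\qquad L_n\eps_n\to0.
\end{equation}
\begin{itemize}
\item[(a)] If $d_Y^2$ is of negative type, the FOF with gain \eqref{eq:gain}
satisfies $\mathcal R_n\to0$.
\item[(b)] For every compact $\MY$, the FOF with the modified gain satisfies
$\mathcal R_n\to0$.
\item[(c)] Suppose that $d_Y^2$ is not of negative type, and let $x_0\ne x_1$
be points of $\MX$. There is a finitely supported law with $X\in\{x_0,x_1\}$
and unique conditional Fr\'echet means for which the FOF with gain
\eqref{eq:gain} has $\liminf_n\mathcal R_n>0$. This holds for all candidate
sets and all tuning sequences with $N_n\to\infty$.
\item[(d)] Suppose that $d_Y^2$ is not of negative type, that $\MX=\mathbb R$,
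and that splits of negative gain are accepted. There is a law with $X$ uniform
on $[0,1]$ and unique conditional Fr\'echet means for which the FOF with gain
\eqref{eq:gain} has $\liminf_n\mathcal R_n>0$ whenever $N_n\to\infty$ and
$K_n(\nleaf/N_n+N_n^{-1/2})\to0$.
\end{itemize}
All four parts hold for every sequence $B_n\ge1$.
\end{theorem}

A geodesic space that embeds isometrically in a Hilbert space has a convex
image. Part (c) therefore applies to every compact geodesic response space that
is not flat in this sense. Examples are spheres with geodesic distance,
hyperbolic balls, balls of positive definite matrices of order at least two
with the affine-invariant metric, and trees with a branch point. Part (d) shows
that removing the gain threshold does not cure the failure. The connection
between negative type and the sign of energy statistics is classical (Lyons,
2013; Sejdinovic et al., 2013). The additional step here is to find laws of the
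wrong sign whose Fr\'echet means differ.

Parts (a) and (b) cover predictor laws excluded by A2, such as an
infinite-dimensional Gaussian law. Samples from such a law are linearly
independent, so halfspaces pick out all $2^n$ subsets. The expected number of
subsets picked out is at most $N_{[]}(\eps)(1+\eps)^n$, and hence
$N_{[]}(\eps)=\infty$ for every $\eps<1$.

\subsection{Polynomial convergence rate}

We replace negative type by a weaker property.

\begin{assumption}[Response factorization]\label{B3}
There are a feature map $\Phi$, a $1$-Lipschitz map $\Psi:\MY\to\HH$ and real
functions $a_1,a_2$ such that
$d_Y^2(y,\omega)=a_1(y)+a_2(\omega)-2\langle\Phi(y),\Psi(\omega)\rangle$.
\end{assumption}

Negative type (A4) gives this with $\Psi=\Phi$. By Lemma~\ref{lem:factor}, it
also holds on every compact subset of a finite-dimensional Hadamard manifold or
of an open hemisphere. From now on, $m$ and $D$ refer to this $\Phi$.

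\begin{assumption}[Quadratic growth]\label{B4}
For some $c_0>0$, for $P_X$-almost every $x$ and all $\omega$,
$M(x,\omega)-M\{x,f^\star(x)\}\ge c_0d_Y^2\{\omega,f^\star(x)\}$.
\end{assumption}

This is Assumption~A9. For a real function $g$, let $\osc(g;t)$ be the supremum
of $|g(x)-g(x')|$ over $x,x'\in t\cap\operatorname{supp}(P_X)$.

\begin{assumption}[Local oscillation and node size]\label{B5}
There are $s>2$, $A<\infty$, an orthonormal basis $(e_j)$ of $\HH$ and numbers
$v_j\ge0$ with $\sum_jv_j^2<\infty$ such that, for all large $n$, each
$\langle m,e_j\rangle$ is an $L^2(P_X)$ limit of deterministic functions
$g_{j,\ell}$, and
\[
 \sup_\ell\E\sum_t\osc(g_{j,\ell};t)^s\le v_j^s,\qquad
 \Bigl\|\max_tw_t\Bigr\|_{L^{s/(s-2)}}\le A2^{-K_n}.
\]
Here $t$ ranges over the leaves of the tree truncated at depth $K_n-1$.
\end{assumption}

For comparison, CQY put $a_j=\sup_y|\langle\Phi(y),e_j\rangle|$ and approximate
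$\langle m,e_j\rangle/a_j$ by finite sums of ridge functions of $h_\mu$. Their
A6 is our first bound at every depth $0\le k<K_n$, with constant $V_j$ and with
the oscillation replaced by the summed total variations of the ridge profiles
on the node. That sum dominates the oscillation. Their A7 implies
\begin{equation}\label{eq:summable}
 \sum_ja_j^2(1+V_j^2)<\infty,
\end{equation}
and their A8 implies our second bound. Thus A6--A8 imply Assumption~\ref{B5}
with $v_j=a_jV_j$.

\begin{theorem}[Rate without compatibility]\label{thm:rate}
Consider any rule that grows trees with splits in $\mathcal H_\mu$, nonempty
leaves and depth at most
$K_n=\lfloor\{s/(s+2)\}\log_2(1/\eps_n)\rfloor$, where $N_n\to\infty$. Under
Assumptions~\ref{B1} and~\ref{B3}--\ref{B5}, for every sequence $B_n\ge1$,
\[
 \mathcal R_n=O\bigl(\eps_n^{2/(s+2)}\bigr).
\]
\end{theorem}

In cases (i) and (ii), this gives Theorem~2 of CQY at the same depths, without
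the compatibility condition A5 and for a larger class of response spaces. In
case (0), the rate is $(\log N_n/N_n)^{2/(s+2)}$ whatever the entropy of
$\mathcal H_\mu$.

\subsection{Faster rates with signed weights}

Assumption~\ref{B5} concerns the fitted partitions and is hard to check. For
the signed forest it can be replaced by a condition on $m$. Let $\mathsf V(m)$
be the infimum of all $V$ such that $m$ is an $L^2(P_X;\HH)$ limit of finite
sums
\begin{equation}\label{eq:atoms}
 g=\sum_lu_l\one_{H_l},\qquad H_l\in\mathcal H_\mu,\quad u_l\in\HH,\quad
 \sum_l\|u_l\|\le V.
\end{equation}
Define
\[
 \lambda_n=\begin{cases}
 n^{-1/2}&\text{in case (i), or in case (ii) with }q<1,\\
 n^{-1/2}\log n&\text{in case (ii) with }q=1,\\
 n^{-1/(q+1)}&\text{in case (ii) with }q>1.
 \end{cases}
\]

\begin{theorem}[Signed forest rate]\label{thm:signed}
Suppose that case \textup{(i)} or \textup{(ii)} of Assumption~\ref{B1} holds.
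Run \eqref{eq:update} with $\lambda=\lambda_n$ and any
$B_n\ge\lambda_n^{-1}\log(1/\lambda_n)$. There are constants $C$ and $n_0$,
depending only on the entropy constants, such that for every feature map and
$n\ge n_0$,
\begin{equation}\label{eq:signed}
 \E\int\|\widehat m_{B_n}-m\|^2\,dP_X
 \le C\{D^2+\mathsf V(m)^2/\kappa\}\lambda_n.
\end{equation}
Under Assumptions~\ref{B3} and~\ref{B4}, $\mathcal R_n$ is at most $4/c_0^2$
times the right-hand side.
\end{theorem}

\begin{corollary}\label{cor}
Assume \textup{A2}, \textup{A4}, \textup{A9}, \eqref{eq:summable}, and
\textup{A6} at the root only. If $\HH$ is finite-dimensional, the signed forest
has $\mathcal R_n=O(\lambda_n)$. For general $\HH$, the same rate is attained
by running \eqref{eq:update} separately on each coordinate of $\Phi$ and
predicting the point whose image under $\Phi$ is nearest to the fitted vector.
\end{corollary}

These hypotheses are implied by those of Theorem~2 of CQY. Since
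$2/(s+2)<1/2$, the rate $\lambda_n$ is polynomially faster than \eqref{eq:old}
for every $s>2$ and $q>0$. For $q\ge1$ the exponent more than doubles. For
scalar responses and Euclidean predictors, rates near $n^{-1/2}$ for greedy
ridge expansions are classical (Barron et al., 2008), and we claim no novelty
in that special case.

\begin{proposition}[Lower bounds]\label{prop:lower}
\textup{(a)} For each $q>0$ there is a compactly supported $P_X$ on
$\MX=\ell^2$ satisfying case \textup{(ii)} such that, for $\MY=[0,1]$, every
estimator has worst-case risk at least $cn^{-1/(q+1)}$ over laws with
$\mathsf V(m)\le1$.

\textup{(b)} Let $X$ be uniform on the unit sphere in $\MX=\mathbb R^p$,
$p\ge10$, let $\MY$ be the unit ball and let $Y=X$. The signed forest has
$\mathcal R_n=O(n^{-1/2})$, whereas every estimator \eqref{eq:pred} with
nonnegative weights summing to one has $\mathcal R_n\ge cn^{-4/(p-1)}$.
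\end{proposition}

Thus $\lambda_n$ is minimax optimal for $q>1$, and optimal up to a logarithm
for $q=1$. We do not claim optimality in the remaining cases. By part (b),
Theorem~\ref{thm:signed} cannot hold for the original forest weights.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Barron, A. R., Cohen, A., Dahmen, W. and DeVore, R. A. (2008). Approximation
and learning by greedy algorithms. \emph{Ann. Statist.} 36, 64--94.

Capitaine, L., Bigot, J., Thi\'ebaut, R. and Genuer, R. (2024). Fr\'echet
random forests for metric space valued regression with non Euclidean
predictors. \emph{J. Mach. Learn. Res.} 25.

Cattaneo, M. D., Chandak, R. and Klusowski, J. M. (2024). Convergence rates of
oblique regression trees for flexible function libraries. \emph{Ann. Statist.}
52, 466--490.

\'Cevid, D., Michel, L., N\"af, J., B\"uhlmann, P. and Meinshausen, N. (2022).
Distributional random forests: heterogeneity adjustment and multivariate
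distributional regression. \emph{J. Mach. Learn. Res.} 23.

Chen, J., Qiu, R. and Yu, Z. (2026). Fr\'echet oblique forest for non-Euclidean
regression. arXiv preprint, November 2026.

Dubey, P. and M\"uller, H.-G. (2020). Functional models for time-varying random
objects. \emph{J. R. Statist. Soc. B} 82, 275--327.

Dudley, R. M. (1978). Central limit theorems for empirical measures.
\emph{Ann. Probab.} 6, 899--929.

Geurts, P., Wehenkel, L. and d'Alch\'e-Buc, F. (2006). Kernelizing the output
of tree-based methods. \emph{Proc. 23rd ICML}.

Geurts, P., Wehenkel, L. and d'Alch\'e-Buc, F. (2007). Gradient boosting for
kernelized output spaces. \emph{Proc. 24th ICML}.

Klusowski, J. M. and Tian, P. M. (2024). Large scale prediction with decision
trees. \emph{J. Amer. Statist. Assoc.} 119, 525--537.

Lin, Y. and Lin, Z. (2025). Binary regression and classification with
covariates in metric spaces. \emph{Biometrics} 81.

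Littlestone, N. and Warmuth, M. K. (1986). Relating data compression and
learnability. Technical report, University of California, Santa Cruz.

Lyons, R. (2013). Distance covariance in metric spaces. \emph{Ann. Probab.} 41,
3284--3305.

Petersen, A. and M\"uller, H.-G. (2019). Fr\'echet regression for random
objects with Euclidean predictors. \emph{Ann. Statist.} 47, 691--719.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in
Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.

Qiu, R., Yao, F. and Yu, Z. (2026). Metric conformal prediction via the
conditional expected local radius. arXiv:2610.31336.

Qiu, R., Yu, Z. and Zhu, R. (2024). Random forest weighted local Fr\'echet
regression with random objects. \emph{J. Mach. Learn. Res.} 25.

Schoenberg, I. J. (1938). Metric spaces and positive definite functions.
\emph{Trans. Amer. Math. Soc.} 44, 522--536.

Sejdinovic, D., Sriperumbudur, B., Gretton, A. and Fukumizu, K. (2013).
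Equivalence of distance-based and RKHS-based statistics in hypothesis testing.
\emph{Ann. Statist.} 41, 2263--2291.

Yu, Y., Zhang, X. and Schuurmans, D. (2017). Generalized conditional gradient
for sparse estimation. \emph{J. Mach. Learn. Res.} 18.

Zhan, H., Liu, Y. and Xia, Y. (2026). Consistency of oblique decision tree and
its boosting and random forest. Preprint version: arXiv:2211.12653.

Zhou, Y., Iao, S. I. and M\"uller, H.-G. (2025). Fr\'echet geodesic boosting.
arXiv:2509.18013.

\endgroup

\section*{Appendix 1}
\subsection*{Approximation and estimation lemmas}

Write $\|\cdot\|_P$ for the norm of $L^2(P_X;\HH)$, and $\|\cdot\|_N$ and
$\langle\cdot,\cdot\rangle_N$ for the empirical norm and inner product on $N$
observations. The constant $C$ may change from line to line.

We use two inequalities of Pinelis (1994, Theorems~3.5 and~3.4). Let
$\eta_1,\ldots,\eta_k$ be independent centred Hilbert-valued variables with
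$\|\eta_i\|\le1$ and $\E\|\eta_i\|^2\le\sigma^2$. Then, for $u>0$,
\begin{equation}\label{eq:pinelis}
 \Pr\Bigl(\Bigl\|\sum_i\eta_i\Bigr\|^2\ge2ku\Bigr)\le2e^{-u},\qquad
 \Pr\Bigl(\Bigl\|\sum_i\eta_i\Bigr\|\ge\sqrt{2k\sigma^2u}+u\Bigr)\le2e^{-u}.
\end{equation}

The first lemma shows that directions drawn from $P_X$ suffice for
approximation, however thin its support.

\begin{lemma}[Sampled directions]\label{lem:dense}
Let $\gamma$ be the standard normal law. Under Assumption~\ref{B2}, the
functions
\begin{equation}\label{eq:g}
 g(x)=\int F(x,\beta)\,dP_X(\beta),\qquad
 F(x,\beta)=\int\one\{h_\mu(x,\beta)\le c\}\,v(\beta,c)\,d\gamma(c),
\end{equation}
with $v$ bounded, measurable and $\HH$-valued, are dense in $L^2(P_X;\HH)$.
\end{lemma}

\begin{proof}
These functions form a linear space. By taking coordinates, it suffices to
treat $\HH=\mathbb R$ and show that a function $u$ orthogonal to all of them is
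zero. Put $d\nu=u\,dP_X$. By Fubini's theorem,
$\nu\{x:h_\mu(x,\beta)\le c\}=0$ for almost every $(\beta,c)$. By right
continuity in $c$, the image of $\nu$ under $h_\mu(\cdot,\beta)$ vanishes for
$P_X$-almost every $\beta$.

Since $\|\varphi(x)\|=d_X(\mu,x)$, the Cauchy--Schwarz inequality gives
$\int e^{\tau\|\varphi\|/2}\,d|\nu|<\infty$. As $\nu\ll P_X$, for every
$k\ge0$ we obtain
\[
 0=\iint h_\mu(x,\beta)^k\,d\nu(x)\,d\nu(\beta)
  =\Bigl\|\int\varphi^{\otimes k}\,d\nu\Bigr\|^2.
\]
For any vector $e$, the function
$z\mapsto\int\exp(iz\langle\varphi,e\rangle)\,d\nu$ is analytic on a strip
around the real axis, and all its derivatives at zero vanish. It is therefore
zero. Hence the image of $\nu$ under $\varphi$ has zero characteristic
functional and vanishes. An injective Borel map between standard Borel spaces
sends Borel sets to Borel sets, so $\nu=0$.
\end{proof}

For a fitted tree $T$, let $\Pi$ be the empirical orthogonal projection that
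averages within leaves. Let $\widehat m_T(x)$ be the mean of the $Z_i$ in the
leaf of $x$. In case (0), the next proof uses sample compression (Littlestone
and Warmuth, 1986).

\begin{lemma}[Estimation error]\label{lem:oracle}
Under Assumption~\ref{B1}, let $N\ge2$ and let $T$ have at most $L$ leaves, all
nonempty, where $L$ is deterministic. Then
\[
 \E\|\Pi\xi\|_N^2\le CD^2L\eps_n,\qquad
 \E\|\widehat m_T-m\|_P^2\le4\,\E\|m-\Pi m\|_N^2+CD^2L\eps_n.
\]
\end{lemma}

\begin{proof}
Rescale so that $D=1$, and write $\eps=\eps_n$. We first describe trees by
codes. A code specifies an index set $I$ and, as a function of $(X_i)_{i\in I}$,
a partition of $\MX$ into cells $C_1,\ldots,C_L$, possibly empty, and an
exceptional set $O$.

In case (0), a code consists of a tree shape and three indices per internal
node, which give the direction and the threshold. Here $I$ is the set of
indices used, the cells are the leaves and $O=\varnothing$. In cases (i) and
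(ii), a code consists of a tree shape and one $\eps$-bracket per internal node.
Here $I=\varnothing$, and $O$ is the union of the bracket gaps
$H^+\setminus H^-$ and the common null set. The cells are the leaves generated
by the sets $H^-$, with $O$ removed.

There are at most $4^L$ shapes, and hence at most $\exp(CLN\eps)$ codes in each
case. Moreover, $|I|\le3L$, $P_X(O)\le L\eps$ and $N\eps\ge1$. The fitted tree
has a code whose cells are $C_l=t_l\setminus O$, where the $t_l$ are its
leaves.

Fix a code and condition on $(X_i)_{i\in I}$. The other $N'=N-|I|$ observations
are independent of the partition. Let $m_l$ be the $P_X$-average of $m$ on
$C_l$, or zero if $C_l$ is null. Call $i$ regular if $i\notin I$ and
$X_i\notin O$. Let $I_l$ be the set of regular indices in $C_l$, and put
$f=\sum_l\|m-m_l\|^2\one_{C_l}\in[0,1]$. With $0/0=0$, define
\begin{align*}
 Q_1&=\sum_l\frac{\|\sum_{i\in I_l}(Z_i-m_l)\|^2}{|I_l|},&
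 Q_2&=\sum_l\frac{\|\sum_{i\in I_l}\{m(X_i)-m_l\}\|^2}{|I_l|},\\
 Q_3&=\sum_l\bigl\{\tfrac12N'P_X(C_l)-|I_l|\bigr\}_+,&
 Q_4&=\Bigl\{\tfrac12N'\!\int f\,dP_X-\sum_{i\notin I}f(X_i)\Bigr\}_+,
\end{align*}
and let $Q_5$ be the number of irregular indices.

Given the cell memberships, the summands of $Q_1$ are independent. By the first
bound in \eqref{eq:pinelis}, each summand $W$ has $\E e^{W/4}\le3$. Thus
$\E e^{Q_1/4}\le3^L$, and likewise for $Q_2$. Any random variable $W\in[0,1]$
satisfies $\E e^{-W}\le e^{-\E W/2}$. Applying this to $f$ and to the $2^L$
indicators of unions of cells gives $\E e^{Q_4}\le2$ and $\E e^{Q_3}\le2^L$.
Finally, $\E e^{Q_5}\le\exp\{3L+(e-1)NL\eps\}$. Jensen's inequality and a sum
over codes now give $\E\max_{\text{codes}}Q_r\le CLN\eps$ for each $r$. So
\[
 R=L\eps+\frac1N\sum_{r=1}^5\max_{\text{codes}}Q_r
 \quad\text{satisfies}\quad \E R\le CL\eps.
\]

Take the code of the fitted tree and let $\widetilde m=m_l$ on $t_l$. Separate
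regular from irregular indices, and use $|I_l|\le n_{t_l}$ and the fact that
$\Pi$ is a contraction. This gives
\[
 \|\Pi(Z-\widetilde m)\|_N^2\le\frac{2(Q_1+Q_5)}N\le2R,\qquad
 \|\Pi(m-\widetilde m)\|_N^2\le\frac{2(Q_2+Q_5)}N\le2R.
\]
The first assertion follows by subtraction. The definitions of $Q_3$ and $Q_4$,
together with the bounds on $|I|$ and $P_X(O)$, give
\begin{align*}
 \|\widehat m_T-\widetilde m\|_P^2
   &\le2\|\Pi(Z-\widetilde m)\|_N^2+CR,\\
 \|\widetilde m-m\|_P^2&\le2\|\widetilde m-m\|_N^2+CR
   =2\|m-\Pi m\|_N^2+2\|\Pi(m-\widetilde m)\|_N^2+CR.
\end{align*}
Hence $\|\widehat m_T-m\|_P^2\le4\|m-\Pi m\|_N^2+CR$.
\end{proof}

\begin{lemma}[Factorization]\label{lem:factor}
\textup{(a)} Assumption~\ref{B3} holds if $\MY$ is a compact subset of a
finite-dimensional Riemannian manifold whose squared distance is smooth on a
neighbourhood of $\MY\times\MY$.

\textup{(b)} Under Assumptions~\ref{B3} and~\ref{B4}, for almost every $x$ and
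every $z\in\HH$, any minimizer $\widehat\omega$ of
$a_2(\omega)-2\langle z,\Psi(\omega)\rangle$ satisfies
$d_Y\{\widehat\omega,f^\star(x)\}\le2\|z-m(x)\|/c_0$. This applies to
\eqref{eq:pred}, with $z=\sum_i\alpha_i(x)Z_i$, whenever the weights sum to
one.
\end{lemma}

\begin{proof}
(a) Take a smooth proper embedding $\iota$ of the manifold in some
$\mathbb R^r$. There is $F\in C_c^\infty(\mathbb R^{2r})$ with
$F(\iota y,\iota\omega)=d_Y^2(y,\omega)$ on $\MY\times\MY$. Let $\HH$ be the
Sobolev space $H^{r+2}(\mathbb R^r)$. Put $\Phi(y)=-F(\iota y,\cdot)/2$, and
let $\Psi(\omega)$ represent evaluation at $\iota\omega$. The factorization
holds with $a_1=a_2=0$. The map $\Psi$ is Lipschitz because $\HH$ embeds
continuously in $C_b^1(\mathbb R^r)$ and $\iota$ is Lipschitz on $\MY$. Rescale
$\Psi$ and $\Phi$ by reciprocal constants.

(b) By the minimizing property of $\widehat\omega$,
\[
 c_0d_Y^2\{\widehat\omega,f^\star(x)\}
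 \le M(x,\widehat\omega)-M\{x,f^\star(x)\}
 \le2\langle z-m(x),\Psi(\widehat\omega)-\Psi\{f^\star(x)\}\rangle.
\]
The last term is at most $2\|z-m(x)\|\,d_Y\{\widehat\omega,f^\star(x)\}$.
\end{proof}

\section*{Appendix 2}
\subsection*{Proof of Theorem~\ref{thm:cons}, parts (a) and (b)}

In (a), take $\Phi$ isometric. In (b), take the feature map underlying
\eqref{eq:rho}. In both cases the gain is computed from $\|Z_i-Z_j\|^2$. Step~2
adapts the training-error argument of Klusowski and Tian (2024) and Cattaneo,
Chandak and Klusowski (2024) to sampled directions.

\emph{Step 1: the pairwise gain.} For any node $t$ with feature mean
$\bar Z_t$,
\[
 n_t\widehat V_t=\sum_{X_i\in t}\|Z_i-\bar Z_t\|^2+\widehat V_t,\qquad
 0\le\widehat V_t\le D^2/2.
\]
For a split $H$, let $G_t(H)$ be the decrease in the within-node sum of
squares, divided by $N$. Put
$S_t(H)=N^{-1}\sum_{X_i\in t\cap H}(Z_i-\bar Z_t)$. When both children are
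nonempty,
\begin{equation}\label{eq:compare}
 |w_t\Delta_t(H)-G_t(H)|\le\frac{D^2}N,\qquad
 w_tG_t(H)=\frac{n_t^2}{n_{t_L}n_{t_R}}\|S_t(H)\|^2\ge4\|S_t(H)\|^2.
\end{equation}
Let $G_t$ be the value of $G_t(H)$ at the split actually made, or zero if $t$
is terminal. We claim that, at every node of depth less than $K_n$ and for
every $H$ with a sampled direction and an arbitrary threshold,
\begin{equation}\label{eq:greedy}
 \|S_t(H)\|\le\tfrac12\sqrt{w_tG_t}+\eta_n,\qquad
 \eta_n=\sqrt{\delta_n}+\frac D{\sqrt N}+\frac{D\max(\nleaf,\nsplit)}N.
\end{equation}
The residuals in $t$ sum to zero. Hence the last term of $\eta_n$ suffices if
$n_t<\nsplit$ or if one child has fewer than $\nleaf$ observations. Otherwise
the algorithm evaluated a split that divides the observations as $H$ does. Its
gain is at most that of the chosen split, or at most $\delta_n$ if $t$ is
terminal. By \eqref{eq:compare}, $G_t(H)\le G_t+\delta_n+2D^2/N$, and
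\eqref{eq:greedy} follows. Note that $\eta_n\to0$ by \eqref{eq:tuning}.

\emph{Step 2: training error.} Fix $g$ as in \eqref{eq:g}, with $\|v\|\le V$,
and an integer $k\ge1$. Take $n$ so large that $K_n\ge k$. Draw in advance the
directions $\beta_{t,1},\ldots,\beta_{t,J_n}$ for each position $t$ of depth
less than $k$ in the full binary tree. Put
$g_t=J_n^{-1}\sum_lF(\cdot,\beta_{t,l})$. Given the data, $g_t$ is an average
of independent terms with mean $N^{-1}\sum_{i'}F(\cdot,X_{i'})$. Given $X_i$,
the variables $F(X_i,X_{i'})$ with $i'\ne i$ are independent with mean
$g(X_i)$. Since $\|F\|\le V$,
\[
 \E\|g_t-g\|_N^2\le CV^2(J_n^{-1}+N^{-1})\longrightarrow0.
\]

Let $\Pi_j$ be the projection for the tree truncated at depth $j$, and put
$E_j=\|Z-\Pi_jZ\|_N^2$. For $j<k$, the $G_t$ sum to $E_j-E_{j+1}$ over the
leaves of this truncation. Replace $g$ by $g_t$ on each such leaf, and apply
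\eqref{eq:greedy} and the Cauchy--Schwarz inequality. This gives
\begin{align*}
 E_j-\|Z-g\|_N^2&\le2\langle Z-\Pi_jZ,g\rangle_N
 \le\sum_t\bigl(V\sqrt{w_tG_t}+2V\eta_n+2D\|g_t-g\|_N\bigr)\\
 &\le V\sqrt{E_j-E_{j+1}}+R_{n,k}.
\end{align*}
Here $R_{n,k}$ is the sum of $2V\eta_n+2D\|g_t-g\|_N$ over all $2^k-1$
positions, so $\E R_{n,k}\to0$ for fixed $k$. Since $E_0\le D^2$, some $j<k$
has $E_j-E_{j+1}\le D^2/k$. Further splitting cannot increase the training
error. Writing $\sigma^2=\E\|\xi_1\|^2$, we obtain
\[
 \limsup_n\E\|Z-\Pi Z\|_N^2\le\sigma^2+\|g-m\|_P^2+VD/\sqrt k.
\]
Let $k\to\infty$, and then let $g\to m$ by Lemma~\ref{lem:dense}. The left-hand
side is therefore at most $\sigma^2$.

\emph{Step 3: prediction error.} We have
\[
 \|Z-\Pi Z\|_N^2=\|m-\Pi m\|_N^2+\|\xi\|_N^2-\|\Pi\xi\|_N^2
                 +2\langle\xi,m\rangle_N-2\langle\Pi\xi,m\rangle_N.
\]
Here $\E\langle\xi,m\rangle_N=0$, and $\E\|\Pi\xi\|_N^2\to0$ by
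Lemma~\ref{lem:oracle}. Step~2 thus gives $\E\|m-\Pi m\|_N^2\to0$, and
Lemma~\ref{lem:oracle} gives $\E\|\widehat m_T-m\|_P^2\to0$. By convexity, the
forest average $\widehat m=\sum_i\alpha_iZ_i$ also satisfies
$\E\|\widehat m-m\|_P^2\to0$.

Let $X$ be an independent test point, with all fits realized on one probability
space. Every subsequence has a further subsequence along which
$\widehat m(X)\to m(X)$ almost surely. Fix an outcome where this holds and
$f^\star(X)$ is unique. By compactness, the pairs
$(\sum_i\alpha_i(X)\delta_{Y_i},\widehat f_n(X))$ have limit points
$(\nu,\omega)$, with weak convergence in the first component. For each of them,
$\omega$ is a Fr\'echet mean of $\nu$ and $\int\Phi\,d\nu=m(X)$. For either
choice of $\Phi$, the last identity implies that
$\int d_Y^2(y,\cdot)\,d\nu(y)-M(X,\cdot)$ is constant. Hence
$\omega=f^\star(X)$. It follows that $\widehat f_n(X)\to f^\star(X)$ in
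probability, and boundedness gives $\mathcal R_n\to0$.\qed

\subsection*{Proof of Theorem~\ref{thm:cons}, parts (c) and (d)}

For finitely supported laws, write $P\sim P'$ if $\mathcal Q(P-P')>0$. Since
negative type fails, there is a pair $R_0\sim R_1$.

We first find a related pair with distinct Fr\'echet means. Suppose instead
that any two related laws have the same unique mean. Fix $y\ne y'$ and
$0<\theta<1$, and put
\[
 P_{u,a}=(1-\theta)\{(1-u)\delta_y+u\delta_{y'}\}+\theta R_a,\qquad
 0\le u\le1,\quad a\in\{0,1\}.
\]
The value $\mathcal Q(P_{u,0}-P_{u',1})$ is a continuous function of $u-u'$
that is positive at zero. Thus $P_{u,0}\sim P_{u',1}$ whenever $|u-u'|$ is
small enough, and a finite chain of related laws joins $P_{0,0}$ to $P_{1,0}$.
These two laws therefore have the same mean. Their means, however, lie within
$\{\theta/(1-\theta)\}^{1/2}\operatorname{diam}(\MY)$ of $y$ and of $y'$,
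respectively. This is a contradiction for small $\theta$.

Hence there are $P_0\sim P_1$ with means $\omega_0\ne\omega_1$. Mixing a small
point mass at $\omega_a$ into $P_a$ makes $\omega_a$ its unique mean and
preserves the relation. Choose $p\in(0,1)$ so small that $\omega_0$ is not a
mean of $\bar P=pP_0+(1-p)P_1$. Then $\omega_0$ has positive distance from the
compact set of means of $\bar P$. For any laws $P,P'$ and $u\in[0,1]$,
\begin{equation}\label{eq:negative}
 \mathcal Q\{uP+(1-u)P'\}-u\mathcal Q(P)-(1-u)\mathcal Q(P')
 =-u(1-u)\mathcal Q(P-P').
\end{equation}

(c) Let $\Pr(X=x_0)=p=1-\Pr(X=x_1)$, and let $Y$ have law $P_a$ given $X=x_a$.
The only possible split separates $x_0$ from $x_1$. By \eqref{eq:negative} and
the law of large numbers, its gain tends in probability to
$-p(1-p)\mathcal Q(P_0-P_1)/2<0$. The root is thus terminal with probability
tending to one. The response distribution in the leaf of $x_0$ converges to
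$\bar P$ in expected total variation, and so does its average over any number
of trees. Therefore $\widehat f_n(x_0)$ approaches the set of means of $\bar P$
in probability, while $f^\star(x_0)=\omega_0$.

(d) Let $Y$ have law $P_0$ given $X\le p$ and law $P_1$ given $X>p$. Nodes are
intervals, whose lengths within $[0,1]$ we denote by $|t|$. Consider a node
containing $[p/2,(1+p)/2]$. For any split, the proportions of $P_0$ in the two
children differ by at least $\min(p,1-p)/2$. By \eqref{eq:negative}, the
population value of $w_t\Delta_t$ lies between $-c_2\ell$ and $-c_1\ell$, where
$\ell=\min(|t_L|,|t_R|)$ and $c_1,c_2>0$ are constants.

Let $\widehat\nu_t$ be the finite vector of empirical frequencies of the events
$\{X\in t,Y=y\}$. Then
$w_t\widehat V_t=\mathcal Q(\widehat\nu_t)/(2\|\widehat\nu_t\|_1)+O(1/N)$, and
the map $\nu\mapsto\mathcal Q(\nu)/\|\nu\|_1$ is Lipschitz on nonnegative
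vectors. By the Dvoretzky--Kiefer--Wolfowitz inequality, $w_t\Delta_t$ is
within $O_P(N^{-1/2})$ of its population value, uniformly over intervals and
thresholds. Compare the chosen split with the one that removes $\nleaf$
observations from an end of the node. This shows that
$\ell=O_P(\nleaf/N+N^{-1/2})$ for the chosen split, uniformly over the nodes
considered. By induction on the depth, with probability tending to one a single
leaf contains $[p/2,(1+p)/2]$, and its length is $1-o_P(1)$. The last part of
the proof of (c) applies at every $x\in(p/2,p)$. Fatou's lemma completes the
proof.\qed

\section*{Appendix 3}
\subsection*{Proof of Theorem~\ref{thm:rate}}

Let $\Pi'$ be the projection at depth $K_n-1$, and let $w=\max_tw_t$ over the
leaves of that truncation. For $g=g_{j,\ell}$, H\"older's inequality and
$\sum_tw_t=1$ give
\[
 \|g-\Pi'g\|_N^2\le\sum_tw_t\osc(g;t)^2
 \le w^{2/s}\Bigl\{\sum_t\osc(g;t)^s\Bigr\}^{2/s}.
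\]
By H\"older's inequality again, the expectation is at most
\[
 \{\E w^{2/(s-2)}\}^{(s-2)/s}v_j^2\le(A2^{-K_n})^{2/s}v_j^2.
\]
The map $g\mapsto g-\Pi'g$ is a linear contraction, and
$\E\|g_{j,\ell}-\langle m,e_j\rangle\|_N^2\to0$ as $\ell\to\infty$. The same
bound therefore holds for $\langle m,e_j\rangle$. Summing over $j$ gives
\[
 \E\|m-\Pi m\|_N^2\le\E\|m-\Pi'm\|_N^2\le(A2^{-K_n})^{2/s}\sum_jv_j^2.
\]
Lemma~\ref{lem:oracle} with $L=2^{K_n}$, convexity over trees and
Lemma~\ref{lem:factor}(b) yield
$\mathcal R_n=O(2^{-2K_n/s}+2^{K_n}\eps_n)=O(\eps_n^{2/(s+2)})$.\qed

\subsection*{Proof of Theorem~\ref{thm:signed}}

Write $\lambda=\lambda_n$ and $B=B_n$, and take $n$ so large that
$\lambda\le1/2$. We may assume $\mathsf V(m)<\infty$. Fix $V>\mathsf V(m)$ and
a deterministic $g$ as in \eqref{eq:atoms}.

\emph{Step 1: optimization.} Put $g_b=\widehat m_b-\bar Z$,
$r_b=Z-\widehat m_b$, $\psi_b=\one_{H_b}-P_n(H_b)$ and $S_b=S_b(H_b)$. The
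residuals have empirical mean zero, and $\|\psi_b\|_n^2\le1/4$. By
\eqref{eq:update},
\[
 r_b=r_{b-1}+\lambda g_{b-1}-S_b\psi_b
    =\{(1-\lambda)\mathrm{Id}-\psi_b\otimes\psi_b\}r_{b-1}+\lambda(Z-\bar Z).
\]
The operator in braces has norm at most $1-\lambda$. By induction,
$\|r_b\|_n\le D$ and $\|g_b\|_n\le2D$. Since
$\langle r_{b-1},S_b\psi_b\rangle_n=\|S_b\|^2$, expanding the square gives
\[
 \|r_b\|_n^2\le\|r_{b-1}\|_n^2+2\lambda\langle r_{b-1},g_{b-1}\rangle_n
              -\tfrac32\|S_b\|^2+8\lambda^2D^2.
\]
The choice of $H_b$ gives
$\langle r_{b-1},g\rangle_n\le V\|S_b\|/\sqrt\kappa$. Expanding
$\|Z-g\|_n^2$ around $r_{b-1}$ then shows that
\[
 2\langle r_{b-1},g_{b-1}\rangle_n
 \le\|Z-g\|_n^2-\|r_{b-1}\|_n^2+2V\|S_b\|/\sqrt\kappa.
\]
Define $W_b=\sum_{l\le b}(1-\lambda)^{b-l}\|S_l\|^2$ and
$U_b=\|r_b\|_n^2+W_b$. Combine the last two displays with
$2\lambda V\|S_b\|/\sqrt\kappa\le\|S_b\|^2/2+2\lambda^2V^2/\kappa$ to obtain
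\[
 U_b\le(1-\lambda)U_{b-1}
   +\lambda\{\|Z-g\|_n^2+2\lambda V^2/\kappa+8\lambda D^2\}.
\]
As $U_0\le D^2$ and $(1-\lambda)^B\le\lambda$,
\begin{equation}\label{eq:opt}
 \|Z-\widehat m_B\|_n^2+W_B\le\|Z-g\|_n^2+2\lambda V^2/\kappa+9\lambda D^2.
\end{equation}
By the Cauchy--Schwarz inequality,
$\sum_l(1-\lambda)^{B-l}\|S_l\|\le(W_B/\lambda)^{1/2}$. Hence $\widehat m_B-g$
is a finite sum of the form \eqref{eq:atoms} whose coefficient norms total at
most $\rho=D+V+2(W_B/\lambda)^{1/2}$. Note that
$\lambda\rho^2\le3\lambda(D^2+V^2)+12W_B$.

\emph{Step 2: a maximal inequality.} Put
\[
 \Theta=\sup_{H\in\mathcal H_\mu}\|P_n(\xi\one_H)\|,\qquad
 \zeta=\sup_{H,H'\in\mathcal H_\mu}|(P_n-P_X)(H\cap H')|.
\]
We show that these have measurable majorants with
\begin{equation}\label{eq:max}
 \|\Theta\|_{L^4}\le CD\lambda,\qquad\|\zeta\|_{L^4}\le C\lambda.
\end{equation}
The argument is bracketing chaining, as in Dudley (1978). Case (i) implies case
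(ii) with $q=1/2$, so assume (ii). Pairwise intersections then satisfy (ii)
with a larger constant. It suffices to bound $\sup_H\|(P_n-P)(\eta\one_H)\|$
for a class satisfying (ii) and a Hilbert-valued function $\eta(X,Y)$ with
$\|\eta\|\le1$, where $P$ is the joint law.

Consider at most $e^h$ real functions $f$, with $h\ge1$, $|f|\le1$ and
$Pf^2\le\eps$. By the second bound in \eqref{eq:pinelis} and a union bound,
$\max_f\|(P_n-P)(\eta f)\|$ has $L^4$ norm at most
$C\{(\eps h/n)^{1/2}+h/n\}$. Let $J$ be the largest integer with
$2^{-J}\ge n^{-1/(q+1)}$, which is positive for large $n$. For $1\le j\le J$,
let $H_j^-$ be the lower end of a $2^{-j}$-bracket containing $H$, and put
$H_0^-=\varnothing$. There are at most $\exp(C2^{jq})$ differences
$\one_{H_j^-}-\one_{H_{j-1}^-}$, each with second moment at most
$3\cdot2^{-j}$. Since $2^{jq}\le n2^{-j}$, level $j$ contributes at most
$Cn^{-1/2}2^{j(q-1)/2}$.

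The remainder, corresponding to $H\setminus H_J^-$, is bounded by the largest
value of $P_n+P_X$ on a bracket gap at level $J$. By the same finite maximal
bound, this has $L^4$ norm at most $C2^{-J}$. Finally,
$n^{-1/2}\sum_{j\le J}2^{j(q-1)/2}+2^{-J}\le C\lambda$, which proves
\eqref{eq:max}.

\emph{Step 3: risk.} Substitute $Z=m+\xi$ in \eqref{eq:opt}, and use
\[
 2\langle\xi,\widehat m_B-g\rangle_n\le2\Theta\rho
 \le\lambda\rho^2/24+24\Theta^2/\lambda.
\]
After absorbing $W_B/2$ into the left-hand side, we obtain
\[
 \|\widehat m_B-g\|_n^2+\lambda\rho^2
 \le C\{\|g-m\|_n^2+\lambda(D^2+V^2/\kappa)+\Theta^2/\lambda\}.
\]
Expanding the squared norm of a sum of indicators gives
$\|\widehat m_B-g\|_P^2\le\|\widehat m_B-g\|_n^2+\zeta\rho^2$. Thus
$\|\widehat m_B-g\|_P^2$ is at most $1+\zeta/\lambda$ times the right-hand side
above. Take expectations, using $\zeta\le1$, \eqref{eq:max} and
$\E(\zeta\Theta^2)\le CD^2\lambda^3$. This yields
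\[
 \E\|\widehat m_B-m\|_P^2\le C\lambda(D^2+V^2/\kappa)+C\lambda^{-1}\|g-m\|_P^2.
\]
Let $g\to m$ with $n$ fixed, and then let $V\downarrow\mathsf V(m)$. This
proves \eqref{eq:signed}. The bound on $\mathcal R_n$ follows from
Lemma~\ref{lem:factor}(b).\qed

\subsection*{Proof of Corollary~\ref{cor}}

At the root, A6 says that $\langle m,e_j\rangle/a_j$ is an $L^2(P_X)$ limit of
finite ridge sums whose profiles have summed total variation at most
$V_j+o(1)$. By the Jordan decomposition, each profile is a uniform limit of
step functions with asymptotically no larger variation. A step function of
$h_\mu(\cdot,\beta)$ is a constant plus a combination of indicators
$\one\{h_\mu\le c\}$ and $\one\{h_\mu<c\}$, with absolute coefficients summing
to its variation. Indicators of the second kind are $L^2(P_X)$ limits of those
of the first. Since $|\langle m,e_j\rangle|\le a_j$, the overall constant has
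modulus at most $1+V_j+o(1)$. Hence
$\mathsf V(\langle m,e_j\rangle)\le a_j(1+2V_j)$.

If $\HH$ is finite-dimensional, then $\mathsf V(m)<\infty$ and
Theorem~\ref{thm:signed} applies. In general, apply \eqref{eq:signed} to each
scalar feature $\langle\Phi,e_j\rangle$, for which $D=2a_j$. The expected
squared errors sum to at most $C\kappa^{-1}\lambda_n\sum_ja_j^2(1+V_j^2)$. In
particular, the fitted vector belongs to $\HH$ almost everywhere.
Lemma~\ref{lem:factor}(b), with $\Psi=\Phi$, completes the proof.\qed

\subsection*{Proof of Proposition~\ref{prop:lower}}

In both parts, take $\mu=0$ and let $\Phi$ be the identity.
Assumptions~\ref{B3} and~\ref{B4} hold, with $c_0=1$.

(a) Let $(e_k)$ be the standard basis of $\ell^2$, and give $x_k=e_k/k$
probability $p_k\propto k^{-1-1/q}$. The support is compact. Fixing the
membership of $x_1,\ldots,x_k$ gives $2^k$ brackets with gap probability
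$O(k^{-1/q})$, so (ii) holds. For any $I\subseteq\mathbb N$, the direction
$\beta=\sum_{k\notin I}e_k/k$ satisfies $h_\mu(x_k,\beta)\le0$ exactly when
$k\in I$. Thus $Y=\one\{X\in\{x_k:k\in I\}\}$ has $\mathsf V(m)\le1$. Choose
$I$ by independent fair coin tosses. At an atom absent from the sample, any
estimator has average squared error at least $1/4$. The worst-case risk is
therefore at least
\[
 \frac14\sum_kp_k(1-p_k)^n\ge\frac18\sum_{k:\,p_k\le1/(2n)}p_k\ge cn^{-1/(q+1)}.
\]

(b) Projections of $X$ onto unit vectors have a common bounded density, so a
grid of directions and thresholds verifies case (i). The identity
$x_j=1-\int_{-1}^1\one\{x_j\le c\}\,dc$ gives $\mathsf V(m)\le3p$, and
Theorem~\ref{thm:signed} applies. For nonnegative weights,
$\widehat f_n(x)=\sum_i\alpha_i(x)X_i$. Hence, for $x$ on the sphere,
\[
 \|\widehat f_n(x)-x\|\ge1-\langle\widehat f_n(x),x\rangle
 \ge\tfrac12\min_i\|x-X_i\|^2.
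\]
Since $\Pr(\min_i\|x-X_i\|\le r)\le Cnr^{p-1}$, the minimum distance exceeds
$c'n^{-1/(p-1)}$ with probability at least $1/2$. This gives
$\mathcal R_n\ge cn^{-4/(p-1)}$.\qed

\end{document}
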